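# Steady or Periodic Turnpikes for a Dense Set of Costs in Sparse Control of Nonsingular Semiautonomous Neural ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider long-horizon optimal control of control-affine semiautonomous neural ODEs with saturating activation, bounded controls and an $\ell^1$ penalty. We do not assume dissipativity, convexity of the state cost, or hyperbolicity of the drift. We assume that the linearizations of the large-time dynamics are controllable from every time set of positive measure, and that the control bound is large enough. There are three results.

First, in every dimension, an arbitrarily small Lipschitz change of a coercive state cost makes the problem strictly dissipative with respect to a steady state or a periodic orbit. Second, for one input and an additional quadratic control penalty, an open and dense set of $C^2$ costs of quadratic growth obeys an alternative: either the total control effort is bounded independently of the horizon, or it grows linearly and the turnpike is steady or periodic. Third, these turnpikes satisfy an integral estimate for all horizons. They satisfy an exponential estimate for all horizons in the steady case, and for some horizon in every period in the periodic case. Statements about finite horizons concern initial states from which the optimal long-run regime can be reached.

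## 1. Introduction

A neural ODE [1] represents a vector field by a neural network. In the semiautonomous architecture (SA-NODE) of [2], the weights are constant and time is an argument of the activation:
$$f_\Theta(y,t)=\sum_i W_i\circ\sigma(A_i^1y+A_i^2t+B_i).$$
Jha and George [3] consider the controlled system
$$\dot y=f_\Theta(y,t)+G_\Phi(y,t)u,\qquad y(0)=y_0,\tag{1}$$
with an $\ell^1$ penalty on $u$. Using dissipativity, they announce exponential and integral turnpike estimates at a stationary pair, and the vanishing of optimal controls after a time independent of the horizon.

Strict dissipativity at a stationary pair already says that this pair is the best long-run regime. A learned nonlinear field need not have this property. Its best regime can be oscillatory or aperiodic, and can consume control forever. We ask what remains of the turnpike and sparsity picture for a typical cost.

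**Contributions.** Our assumptions, stated in Section 2, are saturation of the activation, controllability of the linearizations, and a large enough control bound. We prove:

- *Density of steady or periodic turnpikes* under Lipschitz perturbation of the state cost. The dimension and the number of inputs are arbitrary, and the pure $\ell^1$ penalty is allowed.
- A *generic alternative* in the $C^2$ topology, for one input and an $\ell^1+\ell^2$ penalty. On an open and dense set of costs, either control is not worth using in the long run, or the turnpike is steady or periodic.
- The resulting *turnpike and control effort estimates* for (1), for initial states that can reach the optimal regime. For nonconstant cycles, the exponential estimate requires adjusting the horizon by at most one period.

### 1.1. Related literature

Turnpike theory is surveyed in [4]. Trélat and Zhang [5] derive turnpike estimates from strict dissipativity at a given steady state or cycle. Sparse turnpikes were obtained for driftless systems in [6] and for linear hands-off control in [7]. In the plane, periodic optimization suffices for topological reasons [8].

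The closest results concern Mañé's conjecture [9] that a generic Tonelli Lagrangian has a periodic minimizing orbit. Figalli and Rifford [10] proved density in $C^1$, and Contreras [11] proved the $C^2$ statement on surfaces. The recent preprint [12] proves it in $C^2$ in every dimension. For uncontrolled hyperbolic dynamics, see [13, 14]. These theorems do not cover (1). Its Lagrangian is finite only on a bounded, usually lower-dimensional set of velocities. It is not differentiable, and for the pure $\ell^1$ penalty it is not strictly convex.

Adding a potential well along a closed orbit is a standard device in these works. The use of long loops of small total excess and the last step of Proposition 4.6 have Tonelli counterparts in [12]. The idea that a quadratic well gives hyperbolicity and persistence comes from [15].

The additional difficulty here is that almost optimal trajectories can saturate the constraint, and can follow the same curve at different speeds. We use the control penalty to produce unsaturated times. We then measure loops by a clock that is insensitive to cost-free changes of speed, and prove that the clock values of good loops have a gap.

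**Organisation.** Section 2 sets up the problem and Section 3 states the theorems. They are proved in Section 4. Section 5 gives examples.

## 2. Controlled SA-NODEs and the optimal control problem

Let $y\in\mathbb R^d$ and $u\in U=[-M,M]^m$. Put
$$R(u)=\lambda|u|_1+\tfrac\alpha2|u|^2,\qquad \lambda>0,\quad\alpha\ge0.$$
A *state cost* is a locally Lipschitz function $\ell$ with $\ell(y)\to\infty$ as $|y|\to\infty$. We minimize
$$J_T(u)=\int_0^T\big(\ell(y)+R(u)\big)\,dt$$
subject to (1), with free terminal state.

**(A1)** The maps $f_\Theta,G_\Phi$ are $C^1$ and grow at most linearly in $y$, uniformly in $t\ge0$. There are real-analytic $f$ and $G=(g_1,\dots,g_m)$, and $\mu>0$, such that $|f_\Theta-f|+|G_\Phi-G|=O(e^{-\mu t})$ uniformly on compact sets.

Every SA-NODE with $\tanh$ or logistic activation satisfies (A1), because its time-dependent neurons saturate. ReLU networks are not covered.

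Write $\Sigma_a$ for (1) with $t$ replaced by $t+a$, and $\Sigma_\infty$ for $\dot y=f(y)+G(y)u$. An *arc* $\gamma=(y,u)$ is an admissible pair on an interval, for $\Sigma_\infty$ unless stated otherwise. Its duration is $T(\gamma)$ and its cost is $J(\gamma)$. We also write $\gamma(t)$ for its state.

**(A2)** Along every arc, every nonzero solution of $\dot p=-(Df(y)+\sum_i u_iDg_i(y))^{\top}p$ satisfies $G(y)^{\top}p\ne0$ almost everywhere.

This is the nonsingularity in the title. It allows one input in any dimension (Section 5).

A *loop* is an arc of positive duration with equal endpoints, extended periodically when convenient. Steady pairs count as loops. Define the optimal average and the *excess* by
$$\beta=\beta(\ell)=\inf_{\text{loops}}J/T,\qquad E(\gamma)=J(\gamma)-\beta T(\gamma).$$
A loop is *optimal* if $E=0$.

**(A3)** $\beta<\min\ell+\lambda M+\alpha M^2/2$.

If $\Sigma_\infty$ has a steady pair, then (A3) holds for all large $M$.

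For a compact set $\Gamma$ and $q\in\{1,2\}$, put $d_\Gamma=\operatorname{dist}(\cdot,\Gamma)$ and $\rho=\rho_\Gamma=\min(d_\Gamma,1)^q$.

**Definition 2.1.** A *strict cycle of order $q$* is an optimal loop $O$ which is a steady pair or runs once around a simple closed curve, and whose trace $\Gamma$ satisfies, for some $\varsigma>0$,
$$E(\gamma)\ge\varsigma\int_\gamma\rho_\Gamma\,dt\qquad\text{for all loops }\gamma.\tag{2}$$

A strict cycle gives strict dissipativity of $\Sigma_\infty$ with respect to $\Gamma$. Indeed, by Lemma 4.2 below, for small $c>0$ the supremum of $c\int\rho-E$ over arcs starting at $x$ is a bounded storage function.

**Definition 2.2.** For $\theta>0$, let $b(\theta)$ be the optimal average with $R$ replaced by $\theta R$. The cost $\ell$ is *sparse* if $b(\theta)=b(1)$ for some $\theta<1$. It is *active* if $b(2)>b(1)$.

Since $b$ is concave and nondecreasing, these properties exclude each other.

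## 3. Main results

Assume (A1) and (A2) throughout.

**Theorem 3.1 (Density).** Let $\ell$ satisfy (A3) and let $\varepsilon>0$. There is $V$ with $\sup|V|+\operatorname{Lip}V\le\varepsilon$ such that $\ell+V$ satisfies (A3) and has a strict cycle of order one.

Let $\mathcal K$ be the set of $\ell\in C^2(\mathbb R^d)$ that have bounded Hessian, satisfy $\liminf_{|y|\to\infty}\ell(y)/|y|^2>0$, and satisfy (A3). We use the norm $|\ell(0)|+|\nabla\ell(0)|+\sup|D^2\ell|$.

**Theorem 3.2 (Generic alternative).** Let $m=1$ and $\alpha>0$. There is an open and dense subset of $\mathcal K$ in which every cost is either sparse, or active with a strict cycle of order two.

By the *smooth active case* we mean that $m=1$, $\alpha>0$, and $\ell$ is active with locally Lipschitz gradient.

**Theorem 3.3 (Turnpike and control effort).** Let $\ell$ satisfy (A3), and let $y_0$ satisfy
$$\sup_{T>0}\big(\min J_T-\beta T\big)<\infty.\tag{3}$$
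Let $(y_T,u_T)$ denote any optimal pair for (1). The following hold with constants $C,c>0$ independent of $T$.

1. If $\ell$ is sparse, then $\int_0^T|u_T|_1\le C$. If $\ell$ is active, then $\int_0^T|u_T|_1\ge cT-C$.
2. If $\ell$ has a strict cycle with trace $\Gamma$, then $\int_0^T\rho_\Gamma(y_T)\,dt\le C$.
3. Suppose that this cycle has order one, or has order two in the smooth active case. If it is steady, then for every $T$,
$$d_\Gamma(y_T(t))\le C\big(e^{-ct}+e^{-c(T-t)}\big),\qquad0\le t\le T.\tag{4}$$
If it has period $P$, every closed interval of horizons of length $P$ contains a $T$ for which all optimal pairs satisfy (4).

When there is a strict cycle, (3) holds if and only if some admissible solution of (1) has $\liminf_{t\to\infty}d_\Gamma(y(t))=0$.

**Remark 3.1.** For active costs, part 1 excludes a switch-off time independent of $T$. For sparse costs we prove bounded effort, not exact vanishing. Theorem 3.1 asserts density only, not openness.

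## 4. Proofs

Normalize $\min\ell=0$ and fix $B$ with $\beta<B<\lambda M+\alpha M^2/2$. An arc is *cheap* if $J\le BT$.

Arcs with bounded duration and bounded $J/T$ lie in a compact set and are uniformly Lipschitz. Along a subsequence, their states converge uniformly and their controls converge weakly-$*$. The limit is an arc, $J$ is lower semicontinuous, and line integrals $\int\omega(y)\cdot\dot y$ are continuous. We call this *compactness*.

### 4.1. Steering and storage

**Lemma 4.1.** For each $\tau\ge1$ there are $r\in(0,1)$ and $C$ with the following property. Let $(y,u)$ be a cheap arc of $\Sigma_a$ on $[0,T]$, where $1\le T\le\tau$. If $a,a'\in[0,\infty]$ and
$$\xi=|x-y(0)|+|x'-y(T)|+e^{-\mu a}+e^{-\mu a'}\le r,$$
then $\Sigma_{a'}$ has an arc on $[0,T]$ from $x$ to $x'$ whose state and control are uniformly $C\xi$-close to $(y,u)$.

*Proof.* By the choice of $B$ and Chebyshev's inequality, there is $\nu>0$, independent of the arc, such that $|u|_\infty\le M-\nu$ on a set $I$ with $|I|\ge\nu$. Let $y^\circ$ solve $\Sigma_\infty$ with the same control and initial state. Let $\Psi(t)$ be the transition matrix of its linearization from $t$ to $T$, and put
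$$\mathcal G=\int_I\Psi\,G(y^\circ)G(y^\circ)^{\top}\Psi^{\top}dt.$$
These Gramians are uniformly positive definite. Otherwise, pass to a limit in the durations, initial states, controls and functions $1_I$, the last two weakly-$*$. This gives $0\le\chi\le1$ with $\int\chi\ge\nu$ and a nonzero adjoint solution with $\int\chi|G^{\top}p|^2=0$, contrary to (A2).

For small $\zeta\in\mathbb R^d$, the control $u+1_IG(y^\circ)^{\top}\Psi^{\top}\zeta$ is admissible. By Gronwall's inequality, the corresponding solution of $\Sigma_{a'}$ from $x$ stays within $C(\xi+|\zeta|)$ of $y$. It ends at $x'+\mathcal G\zeta+e(\zeta)$, where $e$ is continuous and $|e(\zeta)|\le C(\xi+|\zeta|^2)$. Apply Brouwer's theorem to $-\mathcal G^{-1}e$ on a ball of radius $C'\xi$. ∎

The control is changed only on $I$. Any set with the two stated properties can be used, with constants depending on $\nu$.

For a concatenation of cheap arcs with durations in $[1,\tau]$, we can apply the lemma to each piece and keep the junction points. The errors form a geometric series. Hence integrals of locally Lipschitz functions change by $O(\xi)$, whatever the total duration. We call this *transplanting*.

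**Lemma 4.2.** Let $\chi(y,u)$ be bounded and locally Lipschitz, with $E+\int\chi\ge0$ on loops. There are $c,C>0$ such that $E+c\int\chi\ge-C$ on all arcs of all the systems $\Sigma_a$, $a\in[0,\infty]$.

*Proof.* Put $F=E+c\int\chi$. For small $c$, we have $F\ge0$ on loops and $F\ge(B-\beta)T/2$ on arcs that are not cheap. The integrand of $F$ is bounded below.

First take $a=\infty$. Cut the arc into unit pieces and a remainder. The initial points of cheap unit pieces lie in a fixed compact set, which we partition into finitely many cells of diameter at most $r$.

Take the first cheap piece and the last cheap piece starting in the same cell. The portion between their initial points, if nonempty, can be closed into a loop by Lemma 4.1. It therefore has $F\ge-C$. Remove it together with that last piece, and repeat on what follows. Each cell is used at most once, and the unit pieces that remain have $F\ge0$. Thus $F\ge-C_*$ on all arcs of $\Sigma_\infty$.

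For finite $a$, discard a fixed initial time interval. Cut the rest into pieces of a fixed duration $\tau\ge\max(1,2C_*/(B-\beta))$ and a remainder. Transplant each maximal run of cheap pieces to $\Sigma_\infty$. The total error is bounded, and each transplanted run has $F\ge-C_*$. Every run except possibly the last is followed by a piece with $F\ge C_*$. ∎

Taking $\chi=0$ gives
$$E\ge-C_0\quad\text{on all arcs}.\tag{5}$$
So if an arc has $E\le A$, all its subarcs have $E\le A+2C_0$. Those of duration at least some $\tau(A)$ are cheap. If its duration is at least one, the arc lies in a compact set depending only on $A$. The proofs show that these constants are locally uniform for $\ell\in\mathcal K$.

**Lemma 4.3.** There are loops with $T\ge1$ and arbitrarily small total excess.

*Proof.* Extend a loop with $E/T\le1/n$ periodically. By averaging, it has a subarc $\gamma$ on $[0,n]$ with $E\le1$. Let $\tau=\max(1,\tau(1))$. The points $\big(\gamma(j\tau),E(\gamma|_{[0,j\tau]})\big)$ lie in a fixed compact set. Two of them are therefore $o(1)$ apart as $n\to\infty$. Close the intervening arc by Lemma 4.1. ∎

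### 4.2. Detours and potential wells

**Lemma 4.4.** There are $\tau\ge1$, $r\in(0,1)$ and $C$ with the following property. Let $O$ be a loop with $E(O)\le1$ and duration at least $2\tau$, and let $\xi=|x-O(s)|\le r$. There are arcs of duration $\tau$ from $O(s-\tau)$ to $x$ and from $x$ to $O(s+\tau)$ that are $C\xi$-close to $O$ in state and control.

Let $\Delta^-$ and $\Delta^+$ be the respective increments of $J+\int V$, where $\operatorname{Lip}V\le1$. Then $|\Delta^\pm|\le C\xi$.

In the smooth active case, suppose also that $V$ and a vector field $\omega_0$ have $C^2$ norm at most one. Suppose that each subarc of $O$ of duration $2\tau$ minimizes $J+\int V+\int\omega_0\cdot\dot y$ for its endpoints and duration. Then the arcs can be chosen so that
$$\Delta^\mp=\pm\,p(s)\cdot(x-O(s))+O\big(\xi^2+\|\omega_0\|_{C^2}\,\xi\big),\tag{6}$$
where $p$ is the adjoint state and $|p|\le C$.

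*Proof.* The first assertions follow from (5) and Lemma 4.1.

For (6), write $g=g_1$ and $c_0=b(2)-b(1)>0$. Lemma 4.2 applies to $\chi=R-c_0$. So for $\tau$ large, every subarc of $O$ of duration $\tau$ satisfies
$$c_0\tau/2\le\int R(u)\le B\tau.\tag{7}$$

Apply the maximum principle [16, Ch. 22] on $[s-\tau,s+\tau]$, with multipliers $(p^0,p)\ne0$ and $p^0\in\{0,1\}$. Where $|u|<M$, the maximum condition gives $|g\cdot p|\le Cp^0$. Also, $p$ differs by $O(p^0)$ from a solution of the equation in (A2). The Gramian bound therefore gives $|p|\le Cp^0$. Hence $p^0=1$ and
$$u=\pi\big(g\cdot(p-\omega_0)\big),\qquad \pi(v)=\operatorname{sign}(v)\min\{M,(|v|-\lambda)_+/\alpha\}.$$

Thus $u$ is uniformly Lipschitz. By (7), each half of the window contains an interval of length $\nu$ on which $\nu\le|u|\le M-\nu$, for a uniform $\nu>0$. Use these intervals in Lemma 4.1.

On them, $R$ is smooth and $R'(u)=g\cdot(p-\omega_0)$. By the adjoint equation, the increment of the full running cost is $\frac d{dt}(p\cdot\delta y)+O(\xi^2)$, where $\delta y$ is the change of state. Integrating and removing the contribution of $\omega_0$ gives (6). ∎

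In the smooth active case, the adjoint is unique on any interval of length $\tau$. The difference of two adjoints solves the equation in (A2) and annihilates $g$ on an interval.

Let $\Gamma$ be the trace of $O$, and let $S=J+\int V-\text{const}\cdot T$, with the constant chosen so that $S(O)=0$. For $d_\Gamma(x)\le r$, choose a nearest point $O(s(x))$ and detours through $x$, and put
$$w(x)=S(O|_{[0,s(x)]})+\Delta^-(x).$$

Given two such points $x,x'$, we can leave $x$ by its detour, follow $O$, and arrive at $x'$ by its detour. This *transfer arc* can have any duration at least $2\tau$ that is congruent to $s(x')-s(x)$ modulo the period. It satisfies
$$S=w(x')-w(x)+(\Delta^++\Delta^-)(x).\tag{8}$$

Now let $O$ be a strict cycle as in Theorem 3.3(3), repeated if necessary, and take $V=0$. Then $|\Delta^++\Delta^-|\le C\rho$. Close any arc $\gamma$ from $x$ to $x'$ by a transfer arc and use (2). For $\gamma$, and for every transfer arc $\gamma'$ from $x$ to $x'$, we obtain
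$$E(\gamma)\ge w(x')-w(x)+\varsigma\int_\gamma\rho-C\rho(x'),\qquad E(\gamma')\le w(x')-w(x)+C\rho(x).\tag{9}$$

**Lemma 4.5.** Let $q=2$. For every compact $\Gamma$ there is $Q_1\ge\rho_\Gamma$ that vanishes on $\Gamma$ and has $C^{1,1}$ norm at most $C(d)$. If $\Gamma$ is a point or an embedded closed $C^1$ curve, there is such a function $Q_2$ of class $C^2$.

*Proof.* There is a regularized distance $\varrho$, smooth off $\Gamma$, with $d_\Gamma\le\varrho\le Cd_\Gamma$ and $|D^j\varrho|\le Cd_\Gamma^{1-j}$ for $j\le2$. The constants depend only on $d$ [17, Ch. VI, §2]. Take $Q_1=\psi(\varrho^2)$, where $\psi$ is smooth, nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$.

For the second claim, let $\Pi(x)$ be the projection on the normal space of $\Gamma$. Since $\Pi(x)(x'-x)=o(|x'-x|)$ on $\Gamma$, Whitney's extension theorem [18] gives $Q_0\in C^2$ with value $0$, gradient $0$ and Hessian $4\Pi$ on $\Gamma$. Near $\Gamma$ we have $Q_0\ge d_\Gamma^2$ and $|D^jQ_0|\le C(d)d_\Gamma^{2-j}$. Take $Q_2=Q_1+\varphi(\varrho/\eta)(Q_0-Q_1)$, with a fixed cutoff $\varphi$ equal to one near zero and $\eta$ small. ∎

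### 4.3. The closing argument

**Proposition 4.6.** Let $q=1$, or let $q=2$ in the smooth active case. For every small $\varepsilon>0$ there are $V\ge0$ and a loop $O'$, with trace $\Gamma'$, that is optimal for $\ell+V+\varepsilon\rho_{\Gamma'}$. The loop can be taken steady or simple. If $q=1$, then $\sup V+\operatorname{Lip}V\le4\varepsilon$. If $q=2$, then $V$ is analytic and $\|V\|_{C^2}\le C(d)\varepsilon$.

*Proof.* Once $O'$ is found, it can be replaced by any optimal loop inside $\Gamma'$, because shrinking $\Gamma'$ increases $\rho_{\Gamma'}$. If such loops have arbitrarily short periods, compactness and convexity of $R$ give an optimal steady pair. Otherwise one of them has least period. It is simple, since a self-intersection would split it into two optimal loops.

It remains to find $O'$. If $\ell$ has an optimal loop, take $V=0$. Assume from now on that it has none. By compactness, repeating short loops if necessary,
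$$E/T\to0\ \text{ along a sequence of loops implies }\ T\to\infty.\tag{10}$$

**Step 1: a clock.** For fixed $y$, the function
$$v\mapsto\min\{\ell(y)+R(u):u\in U,\ f(y)+G(y)u=v\}$$
is proper, convex and lower semicontinuous. It exceeds $\beta$ at $v=0$, since no steady pair is optimal. It therefore has an affine minorant that exceeds $\beta$ at $0$. This gives a vector $\omega_y$ with
$$\omega_y\cdot(f+Gu)+\ell+R(u)-\beta>0\qquad\text{for all }u\in U.$$
The inequality persists near $y$. Outside a compact set, its left side exceeds one with $\omega_y=0$.

A partition of unity and a rescaling give $\omega\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and $K>0$ such that, on every arc,
$$\Lambda:=\int\omega\cdot\dot y\,dt+KE\quad\text{satisfies}\quad T\le\Lambda\le CT+KE.\tag{11}$$
The clock $\Lambda$ is additive and lower semicontinuous.

**Step 2: a penalized loop.** Take loops from Lemma 4.3, with durations $T_k$ and excesses $0<e_k\to0$. Put $\delta=e_k/T_k^2$, and let $O=O_k$ minimize $E/T+\delta\Lambda$ over all loops. The infimum is at most $Ce_k/T_k$. For large $k$ it is attained, by (10), (11) and compactness. Write
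$$P=T(O),\quad N=\Lambda(O),\quad a=E(O)/P,\quad\kappa=\delta N,\quad S=E-aT.$$
Then $N\le CT_k$ and $a\le Ce_k/T_k$. Consequently
$$aN\to0,\qquad\kappa N\to0,\qquad N\ge P\to\infty.\tag{12}$$
Below, $k$ is large and all constants are independent of $k$.

Write $\|z\|=\operatorname{dist}(z,N\mathbb Z)$. Minimality of $O$ gives $S\ge\delta T(N-\Lambda)$ for every loop. If $\Lambda\le N$, then $S\ge0$ and $\Lambda\le C(T+S)$, so
$$\tfrac12\kappa\|\Lambda\|\le\delta\Lambda(N-\Lambda)\le2CS.$$
Thus, for a fixed $c>0$, loops satisfy
$$S\ge c\kappa\|\Lambda\|\ \text{ if }\Lambda\le N,\qquad S\ge-2\kappa\|\Lambda\|\ \text{ if }N<\Lambda\le\tfrac32N.\tag{13}$$

Among loops of period $P$, the loop $O$ minimizes $J+\kappa'\int\omega\cdot\dot y$, where $\kappa'=\delta P/(1+\delta PK)\le\kappa$. For both values of $q$, Lemma 4.4 gives
$$|\Delta^++\Delta^-|\le C(\rho+\kappa^2),\tag{14}$$
where $\rho=\rho_\Gamma$ and $\Gamma$ is the trace of $O$.

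**Step 3: closing short arcs along $O$.** For $d_\Gamma(x)\le r$, put $\vartheta(x)=\Lambda(O|_{[0,s(x)]})\in\mathbb R/N\mathbb Z$. Elsewhere put $w=\vartheta=0$. By (5) and (12), $w$ is uniformly bounded. For an arc $\gamma$ from $x$ to $x'$, define
$$e=\rho(x)+\rho(x'),\qquad D=\int_\gamma\rho,$$
$$h=S(\gamma)+w(x)-w(x')+C_1e,\qquad z=\Lambda(\gamma)+\vartheta(x)-\vartheta(x').$$
The *slip* $z$ compares the clock of $\gamma$ with its advance along $O$.

We claim that $C_1$ can be fixed so that, for each $H$ and all large $k$, every arc of duration at most $H$ satisfies
$$h\ge e+c\kappa\|z\|-C\kappa^2,\quad\text{or}\quad \Big(\|z\|\le C_H\ \text{ and }\ h\ge e-2\kappa\|z\|-C\kappa^2\Big).\tag{15}$$

Once $aH\le1$, we have $S(\gamma)\ge-C_0-1$. So for $C_1$ large, independently of $H$, an endpoint with $d_\Gamma>r$ forces $h\ge3$. If $h\ge3$, the first alternative holds by (12).

If $h<3$, both endpoints are within $r$ of $\Gamma$, and $\Lambda(\gamma)\le C_H$. Close $\gamma$ by a transfer arc of duration less than $P+2\tau$. By (8) and (14), the resulting loop $\hat\gamma$ satisfies
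$$S(\hat\gamma)\le h-(C_1-C)e+C\kappa^2,\qquad\Lambda(\hat\gamma)\le N+C_H,$$
$$\|\Lambda(\hat\gamma)-z\|\le C\big(d_\Gamma(x)+d_\Gamma(x')\big).$$
Apply (13), use $\kappa d_\Gamma\le\rho+\kappa^2$ at the endpoints, and enlarge $C_1$. This proves (15). In particular,
$$h\ge e+c\kappa\|z\|-C_H\kappa.\tag{16}$$

**Step 4: every slip has a price.** Fix $H$ and $\theta>0$. We claim that, for large $k$, every arc of duration in $[1,H]$ satisfies
$$h+\varepsilon D\ge\kappa\,(c\|z\|-\theta).\tag{17}$$

Suppose that arcs $\gamma_k$ violate this along a subsequence. They must satisfy the second alternative of (15). It follows that $h$, $e$ and $D$ are $O(\kappa)$, and that $(c+2)\|z\|\ge\theta-o(1)$. We show that $\|z\|\to0$, which is a contradiction.

Shift time on $O_k$ so that $s(\gamma_k(0))=0$. By compactness, we may assume that $\gamma_k$ converges to an arc $\gamma$ on $[0,T]$, and that $O_k\to O_\infty$ locally uniformly on $\mathbb R$.

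The curve $O_\infty$ is injective. Indeed, suppose that $O_\infty(s)=O_\infty(s')$ with $s<s'$. Lemma 4.1 closes $O_k|_{[s',s+P]}$ at cost $o(1)$, so
$$E(O_k|_{[s,s']})\le E(O_k)+o(1)\to0.$$
Then $O_\infty|_{[s,s']}$ is an optimal loop, which we have excluded.

Mark the two endpoints of $\gamma_k$. In each rational interval $I\subset(0,T)$, mark also a time at which $\rho(\gamma_k)\le D/|I|=O(\kappa)$. Cutting $\gamma_k$ at finitely many marked times changes the sum of the values of $h$ by $O(\kappa)$. By (16), each piece then has $h=O(\kappa)$ and bounded slip.

The clock of each piece is bounded too. Since $T\le\Lambda$ along $O_k$, the time $s$ attached to each marked point has a bounded representative. A diagonal subsequence gives limit pairs $(t,s)$ with $\gamma(t)=O_\infty(s)$. Their first coordinates are dense in $[0,T]$, and they include $(0,0)$ and a terminal pair $(T,s^*)$.

For two such pairs, $t<t'$ implies $s<s'$. Otherwise $\gamma|_{[t,t']}$ followed by $O_\infty|_{[s',s]}$ would be a loop. Its excess is at most the limit of $h$ on the corresponding pieces, which is zero. So it would be optimal.

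We thus obtain an increasing map $t\mapsto s(t)$. Its one-sided limits at each $t$, and its prescribed values at $0$ and $T$, are all sent to $\gamma(t)$ by $O_\infty$. By injectivity, the map is continuous. Hence $\gamma$ is a reparametrization of $O_\infty|_{[0,s^*]}$, and the two curves have the same integral of $\omega$.

Finally, if $s_k^*\to s^*$ is the time attached to the endpoint of $\gamma_k$, then
$$E(\gamma_k)-E(O_k|_{[0,s_k^*]})=h+o(1)\to0.$$
Both parts of the clock agree in the limit, so $\|z\|\to0$. This proves (17).

**Step 5: a gap in the clock values.** Fix $H\ge\max(5,10C_1/\varepsilon)$. Divide any loop with $T\ge H$ into $2\lceil3T/(2H)\rceil$ equal intervals. Their length lies in $[H/5,H/3]$. In every second interval, cut at a minimum point of $\rho$. The pieces have durations in $[1,H]$, and the values of $\rho$ at the cuts add up to at most $5D/H$. Therefore
$$\sum h\le S+\varepsilon D,\qquad\sum z=\Lambda\pmod N.\tag{18}$$
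Summing (17) with $\theta=c/12$ gives
$$S+2\varepsilon D\ge\kappa\,(c\|\Lambda\|-\theta T).\tag{19}$$

Choose $V\ge2\varepsilon\rho$ with $V\le\theta\kappa$ on $\Gamma$. For $q=1$, take $V=2\varepsilon\rho$. For $q=2$, take a Gaussian mollification of $2\varepsilon Q_1$ with uniform error at most $\theta\kappa/2$, and add $\theta\kappa/2$. The required norm bounds hold for large $k$.

Let $O'$ minimize $(E+\int V)/T$ among loops with $\Lambda\le3N/2$, and let $a'$ be the minimum. Comparison with $O$ gives $0\le a'\le a+\theta\kappa$. As in Step 2, the minimum is attained, $T(O')\to\infty$, and $E(O')+\int_{O'}V\to0$.

Applying (19) to $O'$ gives $c\|\Lambda(O')\|\le2\theta T(O')\le cN/4$. Hence
$$\Lambda(O')\le\tfrac54N.\tag{20}$$
The constraint on the clock is therefore inactive, with a margin $N/4\to\infty$.

**Step 6: global optimality.** By (20), each subarc of $O'$ of duration $2\tau$ minimizes $J+\int V$ for its endpoints and duration. Indeed, a cheaper replacement raises $\Lambda$ by a bounded amount. Lemma 4.4 with $\omega_0=0$ gives $|\Delta^++\Delta^-|\le C\rho_{\Gamma'}$.

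Define $h'$ as in Step 3, using $O'$, $S'=E+\int V-a'T$, $\rho_{\Gamma'}$ and a large constant $C_1'$. Put $H'=\max(5,10C_1'/\varepsilon)$, and consider an arc of duration at most $H'$. Either $h'\ge3$, or a transfer arc closes it into a loop with
$$S'\le h',\qquad\Lambda\le\Lambda(O')+C_{H'}\le\tfrac32N.$$
That loop competes with $O'$, so it has $S'\ge0$. In both cases $h'\ge0$.

Summing as in (18) gives $S'+\varepsilon\int\rho_{\Gamma'}\ge0$ for loops with $T\ge H'$. By repetition, this holds for all loops. Equality holds for $O'$, so $O'$ is optimal for $\ell+V+\varepsilon\rho_{\Gamma'}$. ∎

### 4.4. Proof of Theorem 3.1

Apply Proposition 4.6 with $q=1$. For the cost $\ell+V+2\varepsilon\rho_{\Gamma'}$, the loop $O'$ is a strict cycle with $\varsigma=\varepsilon$. The perturbation has norm at most $8\varepsilon$, and (A3) persists for small $\varepsilon$. ∎

### 4.5. Proof of Theorem 3.2

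**Step 1: reduction to active costs.** Perturbations $\phi$ of $\ell\in\mathcal K$ satisfy $|\phi|\le C\|\phi\|(1+\ell)$. So $\min\ell$, $b(1)$ and $b(2)$ are continuous in $\ell$. Hence $\mathcal K$ and its subset $\mathcal A$ of active costs are open.

If $\ell$ is interior to $\mathcal K\setminus\mathcal A$, then $(1+\eta)\ell$ is not active for some $\eta\in(0,1)$. This means that $b(1/(1+\eta))=b(2/(1+\eta))$, so $\ell$ is sparse. It remains to find an open dense subset of $\mathcal A$ whose costs have strict cycles of order two.

**Step 2: minimal arcs.** Call an arc defined on $\mathbb R$ *minimal* if each subarc has $E\le C_0$ and minimizes $E$ among arcs of any duration with the same endpoints. Optimal loops are minimal.

Locally uniform limits of the loops in Lemma 4.3 are minimal, so minimal arcs exist. Limits of minimal arcs for costs $\ell_n\to\ell$ are minimal for $\ell$. In both cases, the bound on $E$ passes to the limit. A strict improvement of a limit subarc could be spliced into the approximating arcs at cost $o(1)$, by Lemma 4.1. This would produce a loop with $E<0$ in the first case, and contradict minimality in the second.

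In the smooth active case, the proof of Lemma 4.4 shows that a minimal arc has a unique adjoint, bounded locally uniformly in $\ell$. Its *lift* $X=(y,p)$ solves the Hamiltonian system of
$$\mathcal H_\ell(y,p)=p\cdot f(y)+\max_{|u|\le M}\big(u\,p\cdot g(y)-R(u)\big)-\ell(y).$$
The Hamiltonian field is locally Lipschitz, because $u=\pi(p\cdot g)$. Since the duration is free, the maximum principle also gives $\mathcal H_\ell=-\beta$.

**Step 3: a nondegenerate cycle.** Let $\ell\in\mathcal A$. By Whitney's approximation theorem [18], we may assume that $\ell$ is analytic. Proposition 4.6 gives an analytic cost $\ell_1=\ell+V$ and a steady or simple loop $O$, with trace $\Gamma$, that is optimal for $\ell_1+\varepsilon\rho_\Gamma$.

The loop is also optimal for $\ell_1+\varepsilon Q_1$, which is active and satisfies (A3) for small $\varepsilon$. So $O$ has a periodic lift $\bar X$, and its state is $C^1$. If its velocity vanishes somewhere, then $\mathcal H=-\beta$ gives an optimal steady pair there, and we replace $O$ by that pair. Thus $\Gamma$ is a point or an embedded $C^1$ curve.

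The loop $O$ is a strict cycle of order two for
$$\ell_*=\ell_1+2\varepsilon Q_2,\qquad\|\ell_*-\ell\|\le C\varepsilon.$$
The functions $Q_i$ and their gradients vanish on $\Gamma$. Hence $\bar X$ solves the Hamiltonian systems of both $\ell_1$ and $\ell_*$.

The Hamiltonian field is $C^1$ except where $p\cdot g$ equals one of the four corner points $v_0$ of $\pi$. We claim that $\bar X$ spends zero time there. Put $F=p\cdot g-v_0$, and let $Y$ be the analytic field obtained for $\ell_1$ by freezing $u=\pi(v_0)\in\{0,\pm M\}$.

On $I=\{t:F(\bar X(t))=0\}$, the velocity of $\bar X$ equals $Y$. By induction, $Y^jF(\bar X)=0$ almost everywhere on $I$, for every $j$. If $|I|>0$, analyticity makes $F$ vanish along a $Y$-orbit through a point of $\bar X$. That orbit solves the Hamiltonian system, so it is $\bar X$. Then $u\equiv\pi(v_0)$, contrary to (7). This proves the claim.

**Step 4: hyperbolicity.** In the periodic case, let $\mathcal P_\ell$ be the return map near $\bar X(0)$ to the section $\{(y-O(0))\cdot\dot O(0)=0\}$. Let $\mathcal T$ be the space of vectors tangent to this section and annihilated by $d\mathcal H_{\ell_*}$. In the steady case, let $\mathcal P_\ell$ be the time-one map, $P=1$ and $\mathcal T=\mathbb R^{2d}$.

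The difference of two solutions near $\bar X$ solves a linear equation with bounded coefficients. By Step 3, these converge almost everywhere to those of the variational equation along $\bar X$. Hence there is a linear map $\mathcal D$, preserving $\mathcal T$, such that
$$\mathcal P_\ell(X)-\mathcal P_\ell(X')=\mathcal D(X-X')+o(|X-X'|)\tag{21}$$
as $\ell\to\ell_*$ and $X,X'\to\bar X(0)$.

We also need a variation formula. Consider two solutions for the same cost on $[0,T]$ and $[0,T']$, whose distance and difference of durations are at most $\xi$. If $\mathcal H$ is the energy of the first, then
$$(J'+\mathcal HT')-(J+\mathcal HT)=p(T)\cdot\big(y'(T')-y(T)\big)-p(0)\cdot\big(y'(0)-y(0)\big)+O_T(\xi^2).\tag{22}$$
This follows as (6) did. Convexity and the maximum conditions give $R(u')-R(u)-(p\cdot g)(u'-u)=O(\xi^2)$. The change of duration is handled by $\ell+R+\mathcal H=p\cdot\dot y$.

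Suppose that $\mathcal D|_{\mathcal T}$ has an eigenvalue of modulus one. Then some nonzero $\zeta\in\mathcal T$ has a bounded orbit $\mathcal D^n\zeta$ that returns arbitrarily close to $\zeta$ infinitely often.

Take a $C^1$ curve $X^\eta$ through $\bar X(0)$ with tangent $\zeta$. In the periodic case, take it inside the section and the energy level. Follow the solution for $\ell_*$ from $X^\eta$ for $n$ returns, and let $y_0^\eta,y_n^\eta$ be its endpoints.

By (21), for $\eta$ small depending on $n$, the endpoints in phase space are Lipschitz in $\eta$ with a constant independent of $n$. Integrating (22) in $\eta$ shows that this arc has
$$E=\bar p(0)\cdot(y_n^\eta-y_0^\eta)+O(\eta^2),$$
again with a constant independent of $n$. Close it along $O$ using (6). The linear terms cancel, and (2) gives $\int\rho\le C\eta^2$.

Let $(\delta y,\delta p)$ solve the variational equation with initial value $\zeta$. Letting $\eta\to0$ gives $\int_0^{nP}|\Pi\,\delta y|^2\le C$ for every $n$. By recurrence, $\Pi\,\delta y=0$ on $[0,P]$. We can therefore write
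$$(\delta y,\delta p)=\nu(t)(\dot y,\dot p)+(0,v(t)),$$
where $(y,p)=\bar X$, and $\nu=0$ in the steady case.

The energy condition gives $v\cdot\dot y=0$, and the variational equation gives $\dot\nu\,\dot y=\mathcal H_{pp}v$. Hence $v\cdot\mathcal H_{pp}v=0$. Now $\mathcal H_{pp}=\alpha^{-1}gg^{\top}$ where $0<|u|<M$, and it vanishes almost everywhere else. It follows that $g\cdot v=0$ where $0<|u|<M$, and that $\dot\nu=0$.

Then $v$ solves the equation in (A2), so $v=0$. Thus $\zeta$ is a multiple of the flow direction. Since $\zeta\in\mathcal T$, it is zero, a contradiction. So $\mathcal D|_{\mathcal T}$ is hyperbolic.

**Step 5: persistence.** Every minimal arc $\gamma$ for $\ell_*$ is a translate of $O$. Indeed, Lemma 4.2 gives $\int_{\mathbb R}\rho(\gamma)<\infty$. Apply (9) and minimality between times tending to $\pm\infty$ at which $\rho\to0$. This shows that $\gamma$ lies in $\Gamma$.

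By (9) again, any subarc of $\gamma$ followed by a suitable long arc of $O$ is an optimal loop. The lift of this loop agrees with $\bar X$ on the second part, and hence everywhere. This proves the assertion.

By Step 2 and compactness, the lifts of all minimal arcs for $\ell$ near $\ell_*$ stay in any prescribed neighbourhood of $\bar X(\mathbb R)$.

Next, let $X,X'$ be two complete solutions for such an $\ell$ in that neighbourhood. Let $X_j,X_j'$, $j\in\mathbb Z$, be their orbits under $\mathcal P_\ell$, and put $\xi=\sup_j|X_j-X_j'|$. In the periodic case, assume that their energies differ by at most $C\xi^2$, with $C$ fixed. If the neighbourhoods are small enough, then
$$\xi=0.\tag{23}$$
Otherwise, take a sequence of counterexamples and shift indices so that $|X_0-X_0'|\ge\xi/2$. By (21), a subsequence of $(X_j-X_j')/\xi$ converges to a nonzero bounded two-sided orbit of $\mathcal D|_{\mathcal T}$. This contradicts hyperbolicity.

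Apply (23) to the lift of a minimal arc and its translate by one return, or by an arbitrary time in the steady case. The arc is therefore a loop $O_\ell$, either steady or $C^1$-close to $O$ and hence embedded. Its excess is bounded over any number of periods, so it is optimal.

Finally, let $Q_2$ be the well for the trace of $O_\ell$, and put $\ell'=\ell-\varsigma Q_2$ with $\varsigma>0$ small. The lifts of $O_\ell$ and $O_{\ell'}$ both solve the system for $\ell'$, and both satisfy $J=-\mathcal HT$. In the periodic case the boundary terms in (22) cancel, so their energies differ by $O(\xi^2)$. By (23), the two loops coincide. Thus $O_\ell$ is optimal for $\ell-\varsigma Q_2$, which gives (2).

Every cost near $\ell_*$ therefore has a strict cycle of order two. ∎

### 4.6. Proof of Theorem 3.3

By (3), optimal pairs have $E\le C$. Parts 1 and 2 follow from Lemma 4.2 with, respectively,
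$$\chi=-(1-\theta)R,\qquad\chi=R-\big(b(2)-b(1)\big),\qquad\chi=-\varsigma\rho.$$
Here we use that $R(u)$ is comparable to $|u|_1$ on $U$.

For part 3 in the periodic case, choose $T$ to minimize $\min J_T-\beta T$ over the given interval. Such a $T$ exists by compactness. In the steady case, let $T$ be arbitrary. By (5), the optimal arcs are uniformly bounded and Lipschitz, and their sufficiently long subarcs are cheap.

Fix a large $t_0$, independent of $T$. For $t_0\le t\le T/2-t_0$, put $x=y_T(t)$ and $x'=y_T(T-t)$. Suppose first that both points are within $r$ of $\Gamma$.

Replace the middle portion of $y_T$ by a transfer arc transplanted to $\Sigma_t$. Choose its duration so that the new horizon lies in the given interval, or equals $T$ in the steady case. Transplant the final portion to its new starting time. The errors are $O(e^{-\mu t})$. Optimality and (9) give
$$E(y_T|_{[t,T-t]})\le w(x')-w(x)+C\rho(x)+Ce^{-\mu t}.$$

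Now transplant the original middle portion to $\Sigma_\infty$ and use the lower bound in (9). For $F(t)=\int_t^{T-t}\rho(y_T)$, we obtain
$$F(t)\le C\big(\rho(x)+\rho(x')+e^{-\mu t}\big)=-CF'(t)+Ce^{-\mu t}.$$
If $x$ or $x'$ is farther than $r$ from $\Gamma$, the same inequality follows from part 2.

Hence $F(t)\le Ce^{-ct}$. By boundedness and monotonicity, this extends to $0\le t\le T/2$. The Lipschitz bound gives $\rho(y_T(t))^2\le C\int_{t-1}^{t+1}\rho(y_T)$ for $1\le t\le T-1$. Estimate (4) follows with a smaller $c$.

For the last assertion, suppose that a solution of (1) approaches $\Gamma$ at arbitrarily late times. From one such time, follow a transplant of $O$. This gives (3). Conversely, under (3), part 2 shows that a locally uniform limit of the $y_T$ has $\int_0^\infty\rho<\infty$. ∎

## 5. Examples

**Systems satisfying (A2).** The condition is immediate if $G$ has rank $d$. It also holds for the single-input systems
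$$\dot y_i=f_i(y_1,\dots,y_{i+1})\quad(i<d),\qquad\dot y_d=f_d(y)+g_d(y)u,$$
where the scalar functions $g_d$ and $\partial_{i+1}f_i$ never vanish. Indeed, if $p_j=\dots=p_d=0$ on a set of positive measure, then $0=\dot p_j=-(\partial_jf_{j-1})p_{j-1}$ almost everywhere on that set. Descending from $j=d$ gives $p=0$.

This class contains the Duffing oscillator, the damped pendulum, linearly coupled chains of them forced at one end, and SA-NODEs whose limit has this triangular form.

**Nonconstant turnpikes occur on open sets.** Consider $\ddot z+\dot z+z=u$ with $\alpha>0$ and
$$\ell=z^2+\dot z^2+A\varphi(A\dot z),$$
where $\varphi\ge0$ is a smooth bump with $\varphi(0)=1$. The average cost of the loop $z=\sin t$ is bounded independently of $A$, while every steady pair costs at least $A$. For large $A$ and $M$, we thus have $\ell\in\mathcal K$ and $\beta<A$.

The cost is active. Otherwise $b$ would be constant on $[1,\infty)$, and there would be loops with mean of $|u|$ tending to zero and mean of $\ell$ at most $\beta+o(1)$. By stability their states would concentrate at the origin, where $\ell=A$. This is impossible.

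Both activity and the nonoptimality of steady pairs persist near $\ell$. By Theorems 3.2 and 3.3, an open dense set of nearby costs has a nonconstant periodic turnpike, with linearly growing effort for initial states satisfying (3).

**The perturbation cannot be omitted.** On $\mathbb C^2$, take
$$\dot y=(iy_1,\ i\sqrt2\,y_2)+u,\qquad\ell=(|y_1|-1)^2+(|y_2|-1)^2.$$
Rotating $y_2$ at nearby rational frequencies shows that $\beta=0$. A loop of zero cost would be a closed orbit of an irrational linear flow on the torus. So this cost has no optimal loop, although (A1)–(A3) hold.
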